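# A Phase Transition at One Query per Step for Community Detection on Noisy Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the evolving stochastic block model of Anagnostopoulos, Łącki, Lattanzi, Leonardi and Mahdian, about one node per step is reassigned, and an algorithm tracks the clusters by reading $\beta$ neighbor lists per step. The known guarantees require the edge probability $q$ between clusters to be much smaller than the edge probability $p$ within them.

We determine the optimal long-run error for equiprobable clusters and $\beta=\Theta(1)$ in two regimes where $q$ is comparable to $p$. In both, the rate $\beta=1$ is critical. For two clusters with $p\to0$, $q/p\to1$ and $n(p-q)^2/p\gg\log^2n$, the error has order $p/(p-q)^2$ below this rate, $1/(p-q)$ at it, and $1/p$ above it. Here we find the leading constant, also inside the critical window. For constants $0<q<p<1$ and $k$ clusters with $\log^2n\le k\le n^{1/4}$, the three orders are $k\log k$, $\sqrt{k\log k}$ and $1$. The upper bounds are attained in polynomial time, and the lower bounds hold for all adaptive algorithms.

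## 1 Introduction

An algorithm that watches a changing network through a rate-limited interface has two jobs. It must find out which nodes have moved, and it must find out where they went. This work studies what happens when the two jobs compete for the same queries.

We use the *evolving stochastic block model* of Anagnostopoulos et al. [5]. For $k$ equiprobable clusters, they maintain a clustering of error $O(k)$ with $O(\log n/p)$ queries per step. Their analysis makes a separation assumption, which requires $q<p/(Kk)$ for a constant $K$. They also give a lower bound of $\Omega(k/\beta)$ for $\beta$ queries per step, which is tight at a constant rate when $p=1$ and $q=0$. They state the belief that the separation cannot be relaxed much without using more queries.

We show that a constant query rate suffices far beyond this assumption, and we determine how small the error can then be.

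### 1.1 Our Contributions

For fixed $\beta$ and equiprobable clusters, the optimal error is as follows.

| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| $k=2$, $p\to0$, $q/p\to1$, $\frac{n(p-q)^2}{p}\gg\log^2n$ | $\sim\dfrac{4(1-\beta)}{\beta}\dfrac{p}{(p-q)^2}$ | $\sim\dfrac{2\sqrt2}{p-q}$ | $\sim\dfrac1{2p(\beta-1)}$ |
| $0<q<p<1$ fixed, $\log^2n\le k\le n^{1/4}$ | $\Theta(k\log k)$ | $\Theta(\sqrt{k\log k})$ | $\Theta(1)$ |

These results have three consequences.

- **The error need not scale like $1/\beta$.** With two clusters, $p=n^{-0.1}$ and $p-q=n^{-0.5}$, the rates $0.99$, $1$ and $1.01$ give errors of order $n^{0.9}$, $n^{0.5}$ and $n^{0.1}$.
- **Separation is unnecessary.** Two clusters can be tracked at a constant rate when $n(p-q)^2/p$ is within about a logarithmic factor of the threshold for exact recovery in a static graph [1].
- **Noise can help.** With one query per step, $k$ disjoint cliques force error $\Omega(k)$, whereas the second row has error $\Theta(\sqrt{k\log k})$. So the lower bound of [5] does not extend to all $p$ and $q$.

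The transition has a simple explanation. Querying a node a second time exposes changes in its neighbor list, and so reveals some of the nodes that moved. If a rate $\epsilon$ is spent on such queries, a move goes unnoticed for about $1/(2p\epsilon)$ steps. One more query then classifies the node.

This leaves only a rate $\beta-\epsilon$ for classification. A fraction $(1-\beta+\epsilon)_+$ of the moves must therefore be resolved slowly, from the neighbor lists of other nodes. The optimal error balances these two costs. Our lower bound shows that queries cannot do both jobs at once, and that choosing adaptively which nodes to neglect does not improve the bounds.

## 2 Related Work

The evolving data framework was introduced for sorting [3] and then extended to graphs [4]. Optimal bounds for sorting appear in [9, 12]. The closest work to ours is [5], from which we take the model, the periodic restarts, and the idea of keeping a queue of displaced nodes. Acharya and Mount [2] found a threshold in the speed needed to track labels on a tree. It concerns adversarial changes and algorithms that move one label along one edge per step. Our threshold is statistical and places no such restriction on the algorithm.

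Adaptive queries to a static block model are studied in [8, 17]. Dynamic block models in which entire snapshots are observed are studied in [6, 7, 11].

Three of our tools adapt known ideas. The queue is analyzed by a quadratic drift argument in the style of Kingman [13]. The two-cluster initialization uses a spectral estimate followed by sign iterations, as in [16]. The potential in Lemma 8 is modeled on value functions from Bayesian sequential testing [14].

## 3 Model

**Evolution model:** At time $0$, each of $n$ nodes receives an independent uniform label in $[k]$. Two nodes are adjacent with probability $p$ if their labels agree, and with probability $q<p$ otherwise. In each step $t\ge1$, every node is independently *reassigned* with probability $1/n$. It draws a new uniform label, possibly the old one, and all pairs containing it are redrawn. We write $\sigma_t$ for the labels and $G_t$ for the adjacency matrix. Their joint law does not depend on $t$.

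An *incarnation* of a node lasts from one reassignment (or time $0$) to the next. The *age* of a node is the number of steps since its incarnation began. Given all reassignment times and labels, each pair of overlapping incarnations carries one independent *bit*, of mean $p$ or $q$.

**Query model:** After the reassignments of step $t$, the algorithm adaptively makes $b_t=\lfloor\beta t\rfloor-\lfloor\beta(t-1)\rfloor$ queries. Each returns the current neighbors of one node. The algorithm knows $n,k,p,q,\beta$, and it reports labels $\hat\sigma_t\in[k]^n$. Its error, in the distance of [5], is
$$d_t=2\min_\pi\,\bigl|\{v:\pi(\hat\sigma_t(v))\ne\sigma_t(v)\}\bigr|,$$
where $\pi$ ranges over permutations of $[k]$. Let $\mathrm{OPT}(\beta)$ be the infimum of $\limsup_T\frac1T\sum_{t\le T}\mathbf E\,d_t$ over all randomized algorithms.

Put $\delta=p-q$. All asymptotics are for $n\to\infty$.

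**Assumption 1.** *The rate $\beta=\beta(n)$ stays in a fixed compact subset of $(0,\infty)$, and one of the following holds.*

- *Regime I: $k=2$, $p\to0$, $q/p\to1$ and $n\delta^2/(p\log^2n)\to\infty$. We set $D=p/\delta^2$.*
- *Regime II: $0<q<p<1$ are constants and $\log^2n\le k\le n^{1/4}$. We set $D=k\log k$.*

Let $\theta=(pD)^{-1/2}$, which equals $\delta/p$ in Regime I. In both regimes,
$$\theta\to0,\qquad \theta D=\frac1{p\theta}\to\infty,\qquad D\log^2n=o(n/k).\tag{1}$$

We often use the Bernstein–Freedman inequality [10]. Suppose that a martingale starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $V$. Then it reaches $x$ with probability at most $\exp(-x^2/(2V+2bx/3))$.

**Discussion:** Up to constants, $D$ is the number of queries to other nodes that it takes to classify a node. Both regimes lie outside the separation assumption of [5]. We do not treat unequal cluster probabilities, and we do not determine the leading constant in Regime II.

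## 4 Algorithms and Main Results

Define
$$\Lambda(\epsilon)=\frac1{2p\epsilon}+\frac{4D}{\beta}(1-\beta+\epsilon)_+,\qquad F=\min_{0<\epsilon\le\beta}\Lambda(\epsilon).$$
The minimum is attained at $\epsilon_*=\max\{\beta-1,\ \theta\sqrt{\beta/8}\}$. Note that $F=\Omega(1)$ and $F=O(D)$.

**Theorem 1.** *Suppose that Assumption 1 holds with Regime I. Then $\mathrm{OPT}(\beta)=(1+o(1))F$.*

**Theorem 2.** *Suppose that Assumption 1 holds with Regime II. Then $\mathrm{OPT}(\beta)=\Theta(F)$, with constants depending on $p$, $q$ and the range of $\beta$.*

Substituting $\epsilon_*$ gives the table in Section 1.1. It also shows that the critical window is $|\beta-1|=O(\theta)$.

Throughout the proofs, $\eta>0$ is a small constant on which implicit constants may depend. Sections 4.1 and 4.2 give an algorithm that takes polynomial time per step, and Section 4.3 proves the lower bounds.

The algorithm restarts every $n^4$ steps, and we analyze one such epoch. Its first $3n^2$ steps add $o(1)$ to the average error. In Sections 4.1 and 4.2, $\langle\cdot\rangle$ denotes expectation averaged over the remaining steps. *With high probability* (w.h.p.) means with probability $1-O(n^{-2})$, simultaneously for the whole epoch. Failures of such events also add $o(1)$ to the error.

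### 4.1 Detecting Reassignments

Set
$$\epsilon=(1-\eta)\epsilon_*,\quad \gamma=\beta-\epsilon,\quad \rho=\beta-\epsilon_*,\quad r=2q(1-p),\quad m=\lceil20\log n/r\rceil .$$
Then $\Omega(1)\le\rho\le1$ and $\gamma-\rho\ge\eta\epsilon$. Two independent bits differ with probability between $r$ and $2p$, and $r=\Theta(p)$.

Partition the nodes into three fixed sets:

- a set $S$ of $m$ *sentinels*;
- a set $B$ of $\lceil(1-\rho)n\rceil$ nodes that are never queried;
- the remaining set $A$, which satisfies $(1-o(1))\rho n\le|A|\le\rho n$.

An evenly spaced fraction $\epsilon/\beta$ of the queries are *sentinel slots*, and the others are *service slots*. Any $\ell$ consecutive steps thus contain $\epsilon\ell\pm O(1)$ sentinel slots and $\gamma\ell\pm O(1)$ service slots. Let $R$ be the least integer such that any $R$ consecutive steps contain $m$ sentinel slots. Then
$$R=(m+O(1))/\epsilon=O(\theta D\log n).$$

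The algorithm stores the last observed value of every pair. It also keeps a first-in first-out queue, which initially contains all of $A$.

- **Sentinel slot.** Query the next sentinel $u$ in cyclic order. The query is *valid* if $u$ was queried before and the answer differs from its previous answer on at most $r|A|/2$ nodes of $A$. If it is valid, *flag* every $v\in A\cup B$ whose bit with $u$ differs from the stored value. Append the flagged nodes of $A$ to the queue, unless they are already in it.
- **Service slot.** After step $R$, remove the head of the queue and query it. Until then, or if the queue is empty, do nothing.

If $u$ is reassigned between two successive queries, the expected number of differences is at least $r|A|$. Otherwise differences arise only from reassigned nodes of $A$. W.h.p. there are $O(R)=o(n)$ of these, and each contributes with probability at most $2p$.

Since $pn\gg\log n$, w.h.p. a repeated query is valid exactly when the sentinel has not been reassigned since its previous query. We analyze the algorithm with this as the definition of validity.

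A node of $A$ is *stale* if its current incarnation has not been queried. It is *hidden* if it is stale and not in the queue. Let $X_t$ be the number of stale nodes at the end of step $t$.

**Lemma 3.** *Under Assumption 1:*

1. *Every service query goes to a stale node.*
2. *For some $R'=O(R)$, w.h.p. no node stays stale for $R'$ consecutive steps after step $n^2$.*
3. $\displaystyle\langle X_t\rangle\le(1+\eta)\frac{\rho}{r\epsilon}+\frac{O(1)+o(1/p)}{\epsilon}.$

*Proof.* Suppose that $u$ flags $v\in A$. The stored bit dates from the most recent query to $u$ or $v$, and $u$ has not been reassigned since then. So $v$ has been, and it is stale. This proves part 1.

*Hidden nodes.* Consider a reassignment of $v\in A\cup B$ at a step $s>R$, and the first $m$ sentinel queries from step $s$ on. The reassignment is *noticed* when one of these queries, to $u$ say, is valid and shows a bit different from $G_{s-1}(u,v)$. The $m$ sentinels are distinct, and their queries are independently valid with probability $1-o(1)$. Hence
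$$\Pr(\text{unnoticed after }i\text{ of these queries})\le(1-r/2)^i.\tag{2}$$
In particular, w.h.p. every such reassignment is noticed within $R$ steps.

Let $H_t$ count the nodes of $A$ with a reassignment in $(\max\{R,t-R\},t]$ that is unnoticed at the end of step $t$. If $v$ is hidden, let $s$ be its first reassignment since its last query. Each valid query above compares its answer with the stored value $G_{s-1}(u,v)$, so this reassignment is unnoticed. Thus w.h.p. at most $H_t$ nodes are hidden.

Let $J_t$ be the number of invalid queries in $(t-R,t]$. For $t>2R$, (1) gives
$$\mathbf EJ_t=O(mR/n)=o(\epsilon/p).\tag{3}$$
Given the evolution of $S$, the variable $H_t$ is a sum of independent indicators. For a suitable constant $C$, its mean is at most
$$\rho\sum_{j<R}(1-r)^{(\epsilon j-O(1)-J_t)_+}\le\mu_t:=\frac{\rho}{r\epsilon}+\frac{J_t+C}{\epsilon}.$$
Its conditional variance is also at most $\mu_t$. Put $h=(1+\eta)(\rho/r+C)/\epsilon$. Applying $(x-c)_+\le x^2/(4c)$ with $c=\eta\mu_t$ gives
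$$\mathbf E(H_t-h)_+\le\frac1{4\eta}+\frac{2\mathbf EJ_t}{\epsilon}=O(1)+o(1/p)\qquad(t>2R).\tag{4}$$

*The queue.* Let $\nu_t$ be the number of nodes of $A$ reassigned in step $t$. These variables are independent binomials of mean at most $\rho$. Let $c_t$ be the number of service slots in step $t>R$. Either all these slots are used, or at some moment in the step every stale node is hidden. Therefore, w.h.p.,
$$X_t\le\max\{X_{t-1}-c_t,\ H_{t-1}\}+\nu_t .$$
Define $\bar X_R=0$ and $\bar X_t=\max\{\bar X_{t-1}-\gamma,\ H_{t-1}\}+\nu_t$. Unrolling both recursions gives
$$\bar X_t=\gamma+\max_{R<s\le t}\Bigl(H_{s-1}+\sum_{i=s}^t(\nu_i-\gamma)\Bigr),\qquad X_t\le\max\Bigl\{\bar X_t,\ n+\sum_{i=R+1}^t(\nu_i-\gamma)\Bigr\}+O(1).$$

The summands have mean at most $-\eta\epsilon$, and $\epsilon\gg n^{-1/2}$. By Bernstein's inequality, the following hold w.h.p.:

- all the sums are at most $O(\log n/\epsilon)=O(R)$;
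- every $H_t$ is $O(R)$;
- the term containing $n$ is negative for $t\ge n^2$.

So $X_t\le\bar X_t+O(1)=O(R)$ for $t\ge n^2$. A stale node is therefore hidden for at most $R$ steps and then waits $O(R)$ steps in the queue. This proves part 2.

Since $H_t\le H_{t-1}+\nu_t\le\bar X_t$, we can write $\bar X_t=\bar X_{t-1}+\nu_t-\gamma+I_t$. Here $0\le I_t\le\gamma$, and $I_t>0$ only if $\bar X_{t-1}<H_{t-1}+\gamma$. For $Y_t=(\bar X_t-h)_+$, squaring gives
$$\mathbf EY_t^2\le\mathbf EY_{t-1}^2-2\eta\epsilon\,\mathbf EY_{t-1}+2\gamma\,\mathbf E(H_{t-1}+\gamma-h)_++O(1).$$
Sum this over the epoch and use (4). The steps not covered by (4) contribute $O(Rn)=o(n^4)$ in total. We obtain $\langle Y_t\rangle\le(O(1)+o(1/p))/\epsilon$, which proves part 3. ∎

### 4.2 Clustering Algorithm

Let $\bar p=(p+q)/2$. A collection of labeled nodes *votes* on a node $u$ by choosing the label $i$ that maximizes
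$$\sum_{w\ne u\text{ labeled }i}\bigl(G(u,w)-\bar p\bigr),$$
where $G(u,w)$ is the observed bit. After an initialization, each queried node is labeled by the vote of $A$ on its answer. It keeps that label until its next query.

**Lemma 4.** *Under Assumption 1, there is a polynomial-time initialization such that w.h.p., from step $2n^2+R'+R$ on, every node of $A\cup S$ carries the true label it had at its last query, up to one fixed permutation.*

*Proof.* Let $\Gamma=\delta|A|/(3k)$, and let $Z_t$ be the set of nodes of $A$ reassigned within $2R'$ steps of $t$, before or after. Bernstein's inequality gives the following w.h.p., for all $t$ and $u$.

- With the true labels on $A$, the sum in the vote is at least $\Gamma$ for $i=\sigma_t(u)$ and at most $-\Gamma$ for all other $i$.
- We have $|Z_t|=O(R)$ and $\sum_{w\in Z_t}|G_t(u,w)-\bar p|=O(pR)=o(\Gamma)$.

Consequently,
$$\text{every partial labeling of }A\text{ that equals }\sigma_t\text{ outside }Z_t\text{ votes correctly at time }t.\tag{5}$$

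Let $t_0=2n^2$, and let $A'$ consist of the nodes of $A$ not queried in $(t_0,t_0+R']$. By Lemma 3 they are not stale at $t_0$, so the values stored at $t_0$ agree with $G_{t_0}$ on $A'$. Also, every node of $A\setminus A'$ is reassigned within $R'$ steps of $t_0$. We first recover $\sigma=\sigma_{t_0}$ on $A'$.

In Regime II, consider $\sum_{w}(G_{t_0}(u,w)-q)(G_{t_0}(u',w)-q)$ over $w\in A\setminus\{u,u'\}$. Its conditional mean is w.h.p. $(1+o(1))\delta^2|A|/k$ if $u$ and $u'$ share a cluster, and it is $0$ otherwise. The deviation is $O(\sqrt{n\log n})$ w.h.p., and restricting the sum to $A'$ changes it by $O(R)$. Both quantities are $o(n/k)$, so thresholding recovers the clusters.

In Regime I, use labels $\pm1$. Let $Q$ be the matrix on $A'$ with off-diagonal entries $G_{t_0}(u,w)-\bar p$ and diagonal entries $\delta/2$. Then $Q=\frac\delta2\sigma\sigma^{\mathsf T}+\Xi$, where $\Xi$ is a principal submatrix of the centered adjacency matrix. By the matrix Bernstein inequality [15], the latter has norm $O(\sqrt{np\log n})$ w.h.p. Hence $\|\Xi\|=o(\delta n)$. By the Davis–Kahan theorem, the signs of the top eigenvector of $Q$ have $o(n)$ errors, up to a global sign.

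The two bounds preceding (5) give $\sigma(u)(Q\sigma)(u)\ge\Gamma$ for every $u\in A'$. Suppose that a sign vector $\tau$ has $e=o(n)$ errors. The entries of $\frac\delta2\sigma\sigma^{\mathsf T}(\tau-\sigma)$ then have size $\delta e\le\Gamma/2$. So $\operatorname{sign}(Q\tau)$ errs only where $|\Xi(\tau-\sigma)|\ge\Gamma/2$, which happens in at most $16e\|\Xi\|^2/\Gamma^2\le e/2$ coordinates. Thus $O(\log n)$ iterations recover $\sigma$.

At time $t_0+R'$, label each node of $A\setminus A'$ by the vote of $A'$ on its last answer. These votes are correct by (5). Afterwards only stale nodes of $A$ can have wrong labels, and these lie in $Z_t$. The claim follows from (5) by induction over the queries. ∎

**Lemma 5.** *The average expected number of wrong labels in $A\cup S$ is at most $(\frac12+\eta+o(1))/(2p\epsilon)$ in Regime I, and is $O(1/\epsilon)$ in Regime II.*

*Proof.* The sentinels contribute $O(mR/n)$, which is negligible by (3). Wrong nodes of $A$ are stale, so Lemma 3 settles Regime II.

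In Regime I we have $r=(2-o(1))p$, so $\langle X_t\rangle\le(1+\eta+o(1))\rho/(2p\epsilon)$. Consider nodes of $A$ with exactly one reassignment in $(t-R-R',t]$, where this reassignment occurred $j\le R/2$ steps ago, kept the label, and is unnoticed. W.h.p. all such nodes are stale and correctly labeled. Their expected number is at least
$$(1-o(1))\frac\rho2\sum_{j\le R/2}(1-2p)^{\epsilon j+O(1)}=\Bigl(\frac12-o(1)\Bigr)\frac{\rho}{2p\epsilon}.$$
Subtract this from $\langle X_t\rangle$ and use $\rho\le1$. ∎

It remains to label $B$. Let $W=\lceil C'D\log n\rceil$ for a large constant $C'$, so that $R'=o(W)$. For $v\in B$ at time $t$, let $s'$ be the first step in $(t-W,t]$ in which $v$ was flagged. If there is none, let $s'=t-W$. The service queries in $(s',t]$ vote on $v$, each with the label it received and the bit it showed.

**Lemma 6.** *The average expected number of wrong labels in $B$ is at most $\frac{(2+o(1))(1-\rho)D}{(1-3\eta)\beta}+o(1)$ in Regime I, and is $O((1-\rho)D)+o(1)$ in Regime II.*

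*Proof.* We may assume $\rho<1$, so that $\epsilon=\Theta(\theta)$ and $\rho=\beta-o(1)$. By Lemma 4 we may give the voters their true labels.

The service queries go to distinct incarnations. Neither their choice nor $s'$ depends on the bits between $A$ and $B$. So if $v$ is not reassigned in $(s',t]$, the voting bits are conditionally independent, with the means determined by $\sigma_t(v)$.

A node is reassigned twice in $(t-2W,t]$ with probability $O(W^2/n^2)=o(D/n)$. We count such nodes as wrong. For any other node $v$, let $a$ be its age. Each value of $a$ has probability at most $1/n$, so it suffices to sum the conditional error probabilities over $a<W$ and to show that older nodes are negligible.

Any flag of $v$ in $(t-W,t]$ lies in $[t-a,t-a+R]$. If $a<W$, a flag occurs when the reassignment is noticed. Put $a'=\min\{a,W\}$ and suppose that $a'\ge2(R+R')$. Then w.h.p. $v$ is not reassigned in $(s',t]$, and the voters include all nodes of $A$ with age in $[R',a'-R)$.

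Every cluster contains $\Omega(a'/k)$ such nodes, except with probability $ke^{-\Omega(a'/k)}$. By Bernstein's inequality the error probability is at most
$$2k\exp\bigl(-\Omega(a'\delta^2/(pk))\bigr).$$
For $a\ge W$ this is at most $n^{-2}$. In Regime II we have $R'=O(\sqrt D\log n)=O(D)$. Hence the error probabilities, each capped at $1$, sum over $a<W$ to $O(D)$. This settles Regime II.

In Regime I, a vote of $N$ nodes fails only if a sum of $N$ independent terms is nonpositive. Each term has size at most $1$, mean $\delta/2$, and variance between $(1-o(1))p$ and $p$. Let $\Phi$ be the standard normal distribution function. The Bernstein and Berry–Esseen inequalities bound the failure probability by
$$g(N)=\min\Bigl\{e^{-N/(10D)},\ \Phi\bigl(-\tfrac12\sqrt{N/D}\bigr)+O\bigl((pN)^{-1/2}\bigr)\Bigr\}.$$
This bound is nonincreasing in $N$. Since $pD\to\infty$ and $\int_0^\infty\Phi(-\sqrt x/2)\,dx=2$, dominated convergence gives $\int_0^\infty g\le(2+o(1))D$.

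Let $a<W$ and $s=t-a$. Then $s'\ge s$ and there are at least $(1-3\eta)\rho a$ voters, unless one of the following holds:

1. the reassignment is unnoticed at time $s+\eta a$;
2. fewer than $(1-2\eta)\rho a$ distinct nodes of $A$ are reassigned in $(s+\eta a,t]$;
3. $X_t>\eta\rho a$.

Summed over $a$, these probabilities are $O(1/(p\epsilon))$ by (2), $O(1)$ by Chernoff's bound, and $O(1+\mathbf EX_t)$, respectively. On average each is $O(\theta D)=o(D)$. Finally,
$$\sum_a g\bigl((1-3\eta)\rho a\bigr)\le\frac{(2+o(1))D}{(1-3\eta)\rho}.$$
Multiplying by $|B|/n\le1-\rho+1/n$ completes the proof. ∎

The error is at most twice the number of wrong labels, and $F=\frac1{2p\epsilon_*}+\frac{4D}\beta(1-\rho)$. Lemmas 5 and 6 therefore give the upper bound of Theorem 2. Letting $\eta\to0$ gives the upper bound of Theorem 1.

### 4.3 Lower Bound

Fix any algorithm, which we may assume uses all its queries. Now $\langle\cdot\rangle$ denotes the long-run average of an expectation. For each $n$, we take it along a sequence of horizons on which the finitely many averages below converge. We may assume $\langle d_t\rangle\le F=o(n)$.

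In this section $W=\lceil D\log n\rceil$ in Regime I, and $W=\lceil cD\rceil$ in Regime II, for a small constant $c=c(p,q)$. Let $L=\lceil\theta D/\eta^2\rceil=o(W)$.

We first remove the minimum over permutations. Rename the output at time $t$ by the permutation that best matches $\sigma_{t-W}$. Call a node *wrong* if its renamed label differs from its label in $\sigma_t$, and let $w_t$ count the wrong nodes.

Except with probability $n^{-\omega(1)}$, at most $2W=o(n/k)$ labels change in $(t-W,t]$, and every cluster of $\sigma_{t-W}$ has at least $n/(2k)$ nodes. If also $d_t\le n/(10k)$, the best permutations for $\sigma_t$ and $\sigma_{t-W}$ coincide, so $w_t=d_t/2$. Otherwise $w_t\le d_t/2+4W=(1+o(1))d_t/2$. Writing $y_a$ for the average expected number of wrong nodes of age $a$, we get
$$\langle d_t\rangle\ge(1-o(1))\,2\sum_{a<W}y_a-o(1),\qquad\langle w_t\rangle=o(n).\tag{6}$$

Call a query *fresh* if it is the first query to an incarnation and the age of that incarnation is less than $W$. Let $\epsilon\in[0,\beta]$ now be the average number of non-fresh queries per step. One incarnation begins per step in expectation, so
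$$\text{a fraction }1-\beta+\epsilon\text{ of the incarnations receive no fresh query.}\tag{7}$$

The first lemma says that fresh queries do not help to detect moves.

**Lemma 7.** *Under Assumption 1, uniformly for $a<L$,*
$$y_a\ge(1-1/k)(1-p)^{2\epsilon(a+1)}-o(1).$$

*Proof.* Fix $t>2W$ and let $s=t-a$. Let $E_v$ be the event that $v$ is not queried in $[s,t]$ and its renamed label at time $t$ is $\sigma_{s-1}(v)$. In Regime II we also require that no query in $[s,t]$ goes to a node then in cluster $\sigma_{s-1}(v)$.

Let $P_v$ be the law conditioned on $v$ having age $a$ at time $t$ and having kept its label at step $s$. We bound $P_v(E_v)$ from below, and then allow the label to change.

*Inserting a reassignment.* Take an unconditioned run, and let $U$ be the set of nodes that receive a non-fresh query in $[s,t]$. Call $v$ *quiet* if all of the following hold:

- $v$ is not reassigned in $[s,t]$ and is not queried in $(s-W,t]$;
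- $E_v$ holds;
- $v$ has no neighbor in $U$ in $G_{s-1}$.

From a run in which $v$ is not reassigned in $[s,t]$, build a second run by reassigning $v$ at step $s$ with the same label. For each incarnation of another node that is present at both $s-1$ and $s$, redraw its bit with $v$ if the algorithm has seen that bit before step $s$. Otherwise copy the old bit. Keep all other randomness.

Given the labels, the reassignment times and the transcript before step $s$, the unseen bits are independent with their original laws. So the labels and transcript of the second run have law $P_v$.

Suppose that $v$ is quiet and that all redrawn bits between $v$ and $U$ are $0$. Given the first run, the latter has probability at least $(1-p)^{|U|}$. We claim that the two transcripts then agree through step $t$, by induction over the queries of the first run.

- A query to an incarnation that began at step $s$ or later sees the same bit with $v$ in both runs.
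- Any other non-fresh query sees the bit $0$ in both runs.
- Any other fresh query goes to a previously unqueried incarnation that began after $s-W$. Since $v$ has not been queried in that period, their bit was unseen and has been copied.

Hence
$$\sum_vP_v(E_v)\ge\mathbf E\bigl[(1-p)^{|U|}\cdot\#\{\text{quiet nodes}\}\bigr].$$

With probability $1-o(1)$, *every* set $U$ has at least $n((1-p)^{|U|}-o(1))$ nodes with no neighbor in it in $G_{s-1}$. Indeed, for any fixed additive tolerance only sets of size $O(1/p)$ matter. There are $e^{o(n)}$ of these, and by Hoeffding's inequality each fails with probability $e^{-\Omega(n)}$.

The other conditions for being quiet exclude $O(W)+\mathbf Ew_t$ nodes in expectation, and a further $O(Ln/k)$ in Regime II. On average this is $o(n)$. Since $\langle|U|\rangle\le\epsilon(a+1)$, Jensen's inequality shows that the average of $P_v(E_v)$ over $v$ and $t$ is at least $(1-p)^{2\epsilon(a+1)}-o(1)$.

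*Changing the label.* Condition on everything except the label and bits of the new incarnation, and stop the transcript if $v$ is queried. Each of the $O(L)$ queries in $[s,t]$ exposes at most one new bit of $v$.

In Regime I, the two possible laws of such a bit have relative entropy $O(1/D)$. By the chain rule and Pinsker's inequality, flipping the label changes the probability of $E_v$ by $O(\sqrt{L/D})=o(1)$.

In Regime II, let $z$ be any other label. On the event that $E_v$ holds and no query in $[s,t]$ goes to cluster $z$, all exposed bits have mean $q$ under both labels. This event therefore has the same probability under both. Averaging over $z$ loses $O(L/k)=o(1)$.

Finally, $v$ has age $a$ and a changed label with probability $(1-o(1))(1-1/k)/n$. In that case $E_v$ implies that $v$ is wrong. Summing over $v$ proves the lemma. ∎

The next two lemmas charge for the incarnations in (7). At the critical rate these are only a fraction of order $\theta$, and the algorithm can choose them after seeing some of their edges. We therefore need additive errors of $o(\theta D)$.

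**Lemma 8.** *In Regime I,*
$$2\sum_{L\le a<W}y_a\ge(1-5\eta)\frac{4D}{\beta}(1-\beta+\epsilon)-o(\theta D).$$

*Proof.* Condition on $v$ being reassigned at step $s$, with new label $z\in\{\pm1\}$. Consider an observer who knows the algorithm's coins, the history before $s$, and the entire evolution of the graph and labels outside $v$. The observer sees all answers, and is told $z$ as soon as $v$ is queried or reassigned again.

The observer's conditional mean $x$ of $z$ is a martingale that starts at $0$. Let $x_a$ be its value at the end of step $s+a$, and put $e_a=\mathbf E(1-|x_a|)$. The expectation of $1-|x|$ never increases. For $a<W$ the observer knows the renamed output, so the incarnation is alive and wrong at age $a$ with probability at least $e_a/2$. Thus $2y_a$ is at least the average of $e_a$ over $v$ and $s$.

A query to another node either leaves $x$ unchanged or exposes a new bit $\xi$, of conditional mean $\pi\in[q,p]$. In the second case, Bayes' rule changes $x$ by
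$$\pm\frac\delta2(1-x^2)\frac{\xi-\pi}{\pi(1-\pi)}.\tag{8}$$
This increment has mean $0$, size $O(\theta)$ and variance $(1+o(1))(1-x^2)^2/(4D)$.

Let $f$ be the even, continuously differentiable function with $f(\pm1)=0$ and
$$-f''(x)=8D\,\frac{1-|x|}{(1-x^2)^2}\,\mathbf 1\{\eta<|x|<1-\eta\}.$$
It is concave, and $f(x)=O(D(1-|x|))$. On $[-\eta,\eta]$ it equals its maximum
$$\lambda=8D\int_\eta^{1-\eta}\frac{dx}{(1+x)^2}\ge4D(1-4\eta).$$

There are three ways for $f(x)$ to change.

- By Taylor's theorem, an increment (8) lowers it by at most $(1+o(1))(1-|x|)$ in expectation.
- A fresh query to this incarnation lowers it by at most $\lambda$.
- A reassignment of $v$, which has probability $1/n$ per step, sets it to $0$.

Let $f_a=\mathbf Ef(x_a)$, and let $\phi_a$ be the probability that the incarnation receives a fresh query at age $a$. Then
$$f_a-f_{a+1}\le(1+o(1))\,b_{s+a+1}\,e_a+\lambda\phi_{a+1}+f_a/n .$$

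Sum this over $L\le a<W-1$, and put $\Sigma=\sum_{L\le a<W}e_a$. The partial sums of $b_t-\beta$ are bounded by $1$ and $e_a$ is nonincreasing, so $\sum b_{s+a+1}e_a\le\beta\Sigma+1$. Also $\sum f_a/n=O(D\Sigma/n)$ and $f_{W-1}=O(D\Sigma/W)$, and both are $o(\Sigma)$. Hence
$$f_L\le(\beta+o(1))\Sigma+\lambda\sum_{L<a<W}\phi_a+O(1).\tag{9}$$

Up to age $L$, the increments (8) have total conditional variance $O(L/D)=O(\theta)$. By Freedman's inequality, their sum exceeds $\eta$ in absolute value with probability $e^{-\Omega(1/\theta)}=o(\theta)$. A further reassignment by age $L$ has probability at most $L/n=o(\theta)$. So
$$f_L\ge\lambda\Pr(|x_L|\le\eta)\ge\lambda\Bigl(1-\sum_{a\le L}\phi_a-o(\theta)\Bigr).$$
Together with (9), this gives
$$(\beta+o(1))\Sigma\ge\lambda\Bigl(1-\sum_{a<W}\phi_a\Bigr)-o(\theta D).$$
Average over $v$ and $s$, and apply (7). ∎

**Lemma 9.** *In Regime II, if $c$ is small enough, then*
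$$\sum_{a<W}y_a\ge W(1-\beta+\epsilon/2)-o(\theta D).$$

*Proof.* At time $t$, call a node *pending* if its age is less than $W$ and its incarnation has not been queried. At most a fraction $W/n$ of the incarnations end within $W$ steps. By (7), the average number of pending nodes is therefore at least $W(1-\beta+\epsilon)-o(1)$.

Let $M=\log k/(4\log(p/q))$. A cluster is *crowded* if more than $M/4$ reassignments in $(t-2W,t]$ led into it. It is *heavy* if more than $M$ queries in $(t-W,t]$ went to nodes then in it. We bound the number of correct pending nodes in three cases.

*Crowded clusters.* The number of reassignments into a cluster is binomial, with mean $(2c+o(1))\log k$. For small $c$, Chernoff's bound shows that it is at least $M/4-1$ with probability at most $1/k$. So crowded clusters contain at most $W/k$ pending nodes in expectation.

*Heavy clusters that are not crowded.* Such a cluster contains at most $M/4$ pending nodes. In $(t-W,t]$ it received at most $M/4$ fresh queries, and hence more than $M/2$ non-fresh ones. The average number of non-fresh queries in this window is $\epsilon W$. So these clusters contain at most $\epsilon W/2$ pending nodes on average.

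*Clusters that are not heavy.* Condition on $v$ having age $a<W$, and on everything except the label and bits of its incarnation. Let $P_z$ be the law when its label is $z$. Let $P_0$ be the law in which all its bits have mean $q$.

On transcripts in which $v$ is pending and cluster $z$ is not heavy, the likelihood ratio of $P_z$ to $P_0$ is at most $(p/q)^M=k^{1/4}$. So the probability that $v$ is pending, correct and in a cluster that is not heavy is at most
$$\frac1k\sum_zk^{1/4}\,P_0(\text{the renamed label of }v\text{ is }z)=k^{-3/4}.$$
This case contributes at most $Wk^{-3/4}$ nodes in expectation.

Both $W/k$ and $Wk^{-3/4}$ are $o(\theta D)$, and all remaining pending nodes are wrong. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Put $\epsilon'=\max\{\epsilon,\eta\theta\}$, and sum Lemma 7 over $0\le a<1/(\eta p\epsilon')$. All these ages are below $L$. For large $n$ we obtain
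$$2\sum_{a<L}y_a\ge\frac{1-\eta}{2p\epsilon'}\ \text{ in Regime I},\qquad\sum_{a<L}y_a=\Omega(1/\epsilon')\ \text{ in Regime II}.\tag{10}$$

Suppose first that $\epsilon\ge\eta\theta$. The $o(\theta D)$ terms in Lemmas 8 and 9 are then absorbed by shrinking $\epsilon$ by a constant factor. The left sides of those lemmas are also nonnegative. With (10), this gives
$$2\sum_{a<W}y_a\ge(1-5\eta)\Lambda((1-\eta)\epsilon)\ge(1-5\eta)F$$
in Regime I. In Regime II it gives $\sum_{a<W}y_a=\Omega(\Lambda(\epsilon/4))=\Omega(F)$.

Suppose next that $\epsilon<\eta\theta$. We have
$$F\le\Lambda(\theta)\le\frac{4D}\beta(1-\beta)_++\Bigl(\frac12+\frac4\beta\Bigr)\theta D.$$
In Regime I, Lemma 8 supplies $(1-5\eta)$ times the first term, up to $o(\theta D)$. The bound (10) supplies $(1-\eta)\theta D/(2\eta)$, which exceeds twice the second term when $\eta$ is small. So again $2\sum_{a<W}y_a\ge(1-5\eta)F$. In Regime II, Lemma 9 and (10) supply the two terms up to constant factors.

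Apply (6), and in Regime I let $\eta\to0$. ∎
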